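\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\WW}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\Khat}{\widehat{\mathcal K}}
\newcommand{\y}{\mathbf y}
\newcommand{\MERGE}{\texttt{MERGE}}
\newcommand{\COMP}{\texttt{COMP}}
\newcommand{\DD}{\texttt{DD}}
\newcommand{\SCOMP}{\texttt{SCOMP}}
\newcommand{\SSS}{\texttt{SSS}}

\begin{document}

\title{Group testing algorithms: efficient approximate recovery\\
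on every design, at a polylogarithmic loss in sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless nonadaptive group testing with $N$ items, a uniformly random defective set of known size, and a completely arbitrary design of $T$ tests. We give a randomised polynomial-time detection algorithm, \MERGE, that competes with every other algorithm on every design. Suppose that some algorithm, however slow, makes on average $\delta K$ mistakes when there are $K\le N/2$ defectives. Then on the same design \MERGE\ makes on average at most $(\delta+\varepsilon+K/N)k$ mistakes when there are $k\le c\,\varepsilon^4K/\log^8(NT)$ defectives, where $c>0$ is an absolute constant. So for approximate recovery of rare defectives, no design has a statistical--computational gap of more than a polylogarithmic factor in the number of defectives. The algorithm also estimates, up to the same factor, how many defectives a given design can handle. For exact recovery we prove a weaker statement: if $K$ defectives can be recovered with probability $2/3$, then $K^{1/5}/\mathrm{polylog}(NT)$ can be recovered in polynomial time. None of \COMP, \DD\ and \SCOMP\ has either recovery guarantee.
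\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General introduction}

In group testing, a few of $N$ items are defective, and a test on a pool of items reveals whether the pool contains a defective. In the nonadaptive problem all $T$ pools, which together form the \emph{design}, are fixed in advance. A \emph{detection algorithm} must then infer the defective set from the outcomes. See \cite{AJS} for a survey.

Aldridge, Baldassini and Johnson \cite{ABJ} compared practical detection algorithms with an essentially optimal one, \SSS, which finds the smallest set of items that explains the outcomes. Running \SSS\ means solving an instance of set cover. Their practical algorithms \DD\ and \SCOMP\ were meant for use with any design, and they suggested, by analogy with greedy set cover, that \SCOMP\ might be the best efficient substitute for \SSS. This raises a basic question.
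\begin{quote}
\emph{If the outcomes of a design identify a random defective set, can the defectives be found efficiently, whatever the design is?}
\end{quote}
The approximation theory of set cover does not answer it. A cover that is within a logarithmic factor of the smallest need not contain any defective item. In the other direction, worst-case hardness says nothing about a random defective set.

For other kinds of measurement the answer is believed to be negative, and by a wide margin. If a test reports the parity of the number of defectives, then $N/2$ random tests identify a linear number of defectives. Yet finding even about $\sqrt N$ of them is a standard cryptographic hardness assumption \cite{Ale}. Since a design is an arbitrary binary matrix, one might expect to be able to hide such a problem inside it.

We show that, for approximate recovery, this cannot be done. Whatever accuracy an unbounded algorithm attains with $K\ll N$ defectives, a single polynomial-time algorithm nearly attains on the same design with $K/\mathrm{polylog}(NT)$ defectives. We assume nothing about the design. In particular it need not be random, and its row weights, column weights and column overlaps are unrestricted.

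\subsection{Paper outline}

Section \ref{sec:alg} describes the algorithm. It reads the outcomes in order and assembles the positive tests into \emph{tokens}, each of which is meant to be a piece of one defective item's column. Several tokens are merged when they occur together much more often than independence would predict. Applied to a single column, these rules end in one of two ways.
\begin{description}
\item[The column becomes one token.] Apart from repeated columns and a few other exceptions, this token identifies the item. We show that it usually forms in just the same way when the other defectives are present.
\item[The column stays in several tokens.] These tokens are then only weakly correlated. With polylogarithmically more defectives, there are far more ways to choose such items than ways to choose their tokens. A counting argument shows that no algorithm can find many of them.
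\end{description}
Thus a failure of the efficient algorithm is itself a proof that every algorithm fails at a slightly higher prevalence.

Section \ref{sec:results} states the results. Section \ref{sec:compare} shows that the earlier algorithms do not have these guarantees. The proofs of the main results are in Appendices \ref{ap:ach} and \ref{ap:conv}.

\subsection{Previous work}

Guarantees for efficient detection have concerned particular families of designs. The \COMP\ algorithm \cite{Chan} and \DD\ \cite{ABJ} were analysed for Bernoulli designs, and later for designs with near-constant column weight \cite{JAS}. On the latter, \SCOMP\ has the same threshold as \DD\ \cite{CGHL1}. Linear programming succeeds whenever \DD\ does \cite{Ald}. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL2} found the optimal number of nonadaptive tests, and attained it in polynomial time with a spatially coupled design. There are also guarantees for designs built from error-correcting codes \cite{Maz,IKWO}. On their own designs, all these results are much sharper than ours.

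Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite{CGHWZ} gave low-degree evidence that, in sufficiently sparse regimes, approximate recovery on the standard random designs has a constant-factor computational gap. So some loss in our theorem is to be expected. We know of no earlier polylogarithmic bound on the gap that holds for all designs.

The closest precedent concerns zero error. Chen and Hwang \cite{CH} showed that a $2K$-separable matrix becomes $K$-disjunct, and hence easy to decode, after adding at most one row. Aldridge, Baldassini and Gunderson \cite{ABG} studied \emph{almost} separable matrices, which need only identify most defective sets and can have far fewer rows. They observed that the Chen--Hwang result does not naturally carry over. Our results give an algorithmic counterpart of it for random defective sets.

For sparse linear regression with ill-conditioned designs, the known results point towards hardness \cite{ZWJ,GVV}. There are also hardness results for checking that a given matrix is good, both in zero-error group testing \cite{DK} and in compressed sensing \cite{WBP}.

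We borrow three ideas. The filter in Section \ref{sec:filter} is Littlestone's Winnow algorithm, run on a random subsample of its mistakes, and our tokens predict outcomes by the halving rule; see \cite{Lit} for both. Repeatedly merging symbols that occur together is the idea behind byte-pair encoding \cite{Gage} and its likelihood-based variant \cite{SN}.

\section{Definitions and notations}

\begin{definition}
A \emph{design} assigns to each item $i\in\{1,\dots,N\}$ a \emph{column} $X_i\subseteq\{1,\dots,T\}$, the set of tests that contain it. We write $n_t$ for the number of items in test $t$. A set $\LL$ of items has outcome vector $\y(\LL)$, where $y_t(\LL)=1$ if $t\in\bigcup_{i\in\LL}X_i$ and $y_t(\LL)=0$ otherwise.
\end{definition}

\begin{definition}
Fix a design, and let $\K$ be a uniformly random set of $K$ items. If algorithm $\mathtt A$ returns $\Khat$ from $\y(\K)$, its \emph{distortion} is
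\[
 d_{\mathtt A}(K)=\frac1K\,\E\,|\Khat\mathbin\triangle\K| .
\]
We write $d^*(K)$ for the least distortion of any algorithm, where the algorithm may know $K$ and take unlimited time. Along a sequence of designs, \emph{almost exact recovery} means that the distortion tends to $0$. The \emph{success probability} is $\pr(\Khat=\K)$.
\end{definition}

Distortion counts false positives as well as false negatives. Returning the empty set has distortion $1$.

Throughout, $K$ is the number of defectives faced by the unbounded algorithm, and $k\ge1$ is the number faced by ours. We put $\ell=\lceil\log_2(4NT)\rceil$, take $0<\varepsilon<1$, and assume that
\begin{equation}\label{eq:gap}
 2^{40}\,\ell^8\,\varepsilon^{-4}\,k\ \le\ K\ \le\ N/2 .
\end{equation}
We have not optimised the constant or the exponents. The algorithm uses the parameters
\[
 \mu=\frac{k}{N-k+1},\qquad \nu=\frac{4\ell k}{K},\qquad
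 \lambda=\frac{2^{14}\ell^4}{\varepsilon},\qquad f(m)=m!\,\lambda^{m-1}.
\]
From \eqref{eq:gap} we have
\begin{equation}\label{eq:par}
 \frac1N\le\frac kN\le\mu\le\frac{2k}N\le\nu\le\frac{\varepsilon^4}{2^{38}\ell^{7}},\qquad
 \lambda\nu\le\frac{\varepsilon^3}{2^{24}\ell^{3}},\qquad
 \varepsilon K\ge2^{40}\ell^8 .
\end{equation}

\section{Algorithms}\label{sec:alg}

The \MERGE\ algorithm has a training stage, which sees only the design and $k,K,\varepsilon$, and a detection stage, which sees the outcomes.

It first deletes every \emph{crowded} test, meaning one with $n_t>2\ell N/K$. In this section and the appendices, columns and outcomes refer to the remaining tests unless we say otherwise. Each remaining test satisfies
\begin{equation}\label{eq:light}
 \mu n_t\le\nu .
\end{equation}
In particular, it is positive with probability at most $\nu$ for a random set of at most $k$ items.

\subsection{Tokens and programs}

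A \emph{run} processes an outcome vector $\y$. It holds a set of symbols called \emph{tokens}, which is initially empty, and it makes a \emph{guess}, $0$ or $1$, about each test.

\begin{definition}
A \emph{program} is a sequence of instructions of the following two kinds, in which each test is read once, in increasing order.
\begin{description}
\item[$\mathrm{read}(t,P)$,] where $P$ is a set of tokens. The run \emph{expects} $t$ if it holds a token of $P$. Each token $\tau\in P$ that it holds is replaced by the token $(\tau,t,y_t)$. If $y_t=1$, the run does not expect $t$, and its guess is $0$, then it \emph{creates} the token $\langle t\rangle$.
\item[$\mathrm{merge}(S)$,] where $S$ is a set of at least two tokens. If the run holds all of $S$, these tokens are replaced by one new token, named after this instruction.
\end{description}
A test that is expected but negative is a \emph{disappointment}.
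\end{definition}

A token can be produced by only one instruction, and only from one set of tokens. Hence a token determines its ancestors at every earlier moment, and any run that holds it must have held those ancestors. Two tokens held at the same time by one run descend from disjoint sets of creations.

Each token has a \emph{support}. The support of $\langle t\rangle$ is $\{t\}$. The support of $(\tau,t,0)$ is that of $\tau$, and for $(\tau,t,1)$ we add $t$. A merge takes the union of the supports.

\begin{definition}
The \emph{solo run} of item $i$ processes $\y(\{i\})$ and always guesses $0$. A \emph{surprise} of $i$ is a test at which this run has a creation or a disappointment.
\end{definition}

In a solo run every positive test is either expected or creates a token. So $X_i$ is the union of the supports of the final tokens of $i$.

\subsection{The filter}\label{sec:filter}

When several defectives are present they sometimes interfere with each other. A defective with a very long column could then create a flood of spurious tokens. The guesses are used to prevent this.

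\begin{definition}
A \emph{filtered run} has independent coins $\xi_t\in\{0,1\}$ with $\pr(\xi_t=1)=1/(8\ell)$. It keeps a score $v_j$ for each item, initially $1/N$. At test $t$ it guesses $1$ if $\sum_{j:\,t\in X_j}v_j\ge1$, and guesses $0$ otherwise.

A wrong guess is called a \emph{slip}, unless the test is both positive and expected. At a slip with $\xi_t=1$ the run makes an \emph{update}: the scores of all items in test $t$ are doubled if $y_t=1$, and set to zero if $y_t=0$.
\end{definition}

The creations of a filtered run are exactly its slips at positive tests. By `the run of $\LL$' we mean the filtered run on $\y(\LL)$.

\subsection{Training stage}

The \emph{reference runs} are the $N$ solo runs, each given weight $\mu$, and $n$ sampled runs, each given weight $1/n$. The sampled runs are the runs of independent uniformly random sets of $k-1$ items, with independent coins. We take $n=c_0N^3T\ell^3$ for a large absolute constant $c_0$. If some test is positive in more than $2\nu n$ sampled runs, the algorithm gives up and always returns the empty set.

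We build the program one instruction at a time, and apply each instruction to all the reference runs. At any moment, $w(S)$ denotes the total weight of the reference runs that hold every token of $S$, and $w(\tau)=w(\{\tau\})$. For each test $t$ in turn, \emph{stage $t$} has two steps.
\begin{enumerate}
\item Let $P_t$ consist of each token $\tau$ that is held by some solo run and for which the reference runs holding $\tau$ and having $y_t=1$ weigh more than $w(\tau)/2$. Append $\mathrm{read}(t,P_t)$.
\item While some solo run holds a set $S$ of at least two tokens with
\begin{equation}\label{eq:rule}
 w(S)\ \ge\ f(|S|)\prod_{\tau\in S}w(\tau),
\end{equation}
choose such a set that is minimal under inclusion, and append $\mathrm{merge}(S)$.
\end{enumerate}
Since $f(1)=1$, at the end of each stage we have
\begin{equation}\label{eq:sat}
 \mu\ \le\ w(S)\ \le\ f(|S|)\prod_{\tau\in S}w(\tau)
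 \qquad\text{for every nonempty $S$ held by a solo run.}
\end{equation}

\begin{definition}
An item $j$ is \emph{easy} if its solo run ends with exactly one token $\tau_j$, and no other solo run holds $\tau_j$ at the end. We write $\EE$ for the set of easy items, and $u=1-|\EE|/N$.
\end{definition}

\subsection{Detection stage}

Given the outcomes $\y$, carry out $16\ell$ filtered runs of the program on $\y$, with fresh independent coins. Return the set of those $j\in\EE$ for which more than half of these runs hold $\tau_j$ at the end.

\section{Bounds on distortion}\label{sec:results}

Our main theorem says that the single number $u$ controls both sides of the problem.

\begin{theorem}\label{thm:main}
Take any design, and any $k,K,\varepsilon$ satisfying \eqref{eq:gap}. Both stages of \MERGE\ take time polynomial in $N$ and $T$. With probability at least $1-2^{-N}$, the training stage produces a program for which
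\begin{align}
 d_{\mathtt{MERGE}}(k)&\le u+\varepsilon, \label{eq:ach}\\
 d^*(K)&\ge u-\varepsilon-K/N. \label{eq:conv}
\end{align}
In particular, $d_{\mathtt{MERGE}}(k)\le d^*(K)+2\varepsilon+K/N$ for this program.
\end{theorem}

We prove \eqref{eq:ach} in Appendix \ref{ap:ach} and \eqref{eq:conv} in Appendix \ref{ap:conv}. The theorem does not need $d^*(K)$ to be small. If a design identifies only half of the defectives, \MERGE\ competes with that too.

Choosing $\varepsilon=(2^{40}\ell^8k/K)^{1/4}$ gives the following.

\begin{corollary}\label{cor:almost}
Take any sequence of designs on which almost exact recovery of $K=o(N)$ defectives is possible. Then \MERGE\ achieves almost exact recovery of $k$ defectives in polynomial time, for every $k=o(K/\log^8(NT))$.
\end{corollary}

In the notation $K=N^{1-\beta}$ of \cite{ABJ}, with $T$ polynomial in $N$, a sequence of designs that permits almost exact recovery at some $\beta\in(0,1)$ permits it efficiently at every $\beta'\in(\beta,1]$. There is no computational gap in the sparsity parameter.

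Since $d^*(k)\le d_{\mathtt{MERGE}}(k)$, the training stage also measures the quality of a design.

\begin{corollary}
Given any design and any $k,K,\varepsilon$ satisfying \eqref{eq:gap}, one can compute in randomised polynomial time a number $u$ such that, with probability at least $1-2^{-N}$,
\[
 d^*(k)-\varepsilon\ \le\ u\ \le\ d^*(K)+\varepsilon+K/N .
\]
\end{corollary}

Finally, we can take $\varepsilon$ so small that usually no mistake is made at all. The loss is then polynomial rather than polylogarithmic.

\begin{theorem}\label{thm:exact}
Suppose that on some design an algorithm has success probability at least $2/3$ with $K\le N/2$ defectives. Let $0<\delta<1$ and $k^5\le 2^{-48}\delta^4K/\ell^8$. Then \MERGE, with $\varepsilon=\delta/(4k)$, has success probability at least $1-\delta$ with $k$ defectives.
\end{theorem}

This is proved in Appendix \ref{ap:exact}. It applies to every $\frac13$-almost $K$-separable matrix in the sense of \cite{ABG}.

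\section{Comparison with earlier algorithms}\label{sec:compare}

We recall the algorithms of \cite{Chan,ABJ}. An item is a \emph{possible defective} if it is in no negative test. \COMP\ returns all possible defectives. \DD\ returns those that are the only possible defective in some test. \SCOMP\ starts from the output of \DD, and repeatedly adds a possible defective that lies in the most unexplained positive tests. A simple example shows that none of them could replace \MERGE\ in our results.

\begin{proposition}
There are designs with $N\sim K^8$ and $T\le N$ on which, as $K\to\infty$, \SSS\ recovers $K$ defectives with success probability tending to $1$, while \COMP, \DD\ and \SCOMP\ each make at least $k/3$ mistakes with probability tending to $1$, for every $2\le k\le K$.
\end{proposition}

\begin{proof}
Take $K^8$ \emph{ordinary} items and a $K$-disjunct design for them, that is, one in which no column is covered by $K$ others. This needs only $T_0=O(K^2\log K)$ tests \cite{DH}. Duplicate each test. Split the ordinary items into $K^3$ equal classes, and give each class a block of $D=2T_0+1$ new tests containing all its members. Now add \emph{decoy} items: for each test, one that lies in that test alone, and for each pair of blocks, one that lies in exactly those two blocks.

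There are $O(K^6)$ decoys. So with probability $1-O(1/K)$, a random set of $k\le K$ defectives consists of ordinary items from distinct classes. Assume this. The only ordinary possible defectives are then the true ones, and each of them has a duplicated pair of tests containing no other defective. A set that explains the outcomes must contain either that item or both one-test decoys of the pair. Hence the defective set is the unique smallest such set.

However, \COMP\ returns at least $2k$ decoys. Every positive test has at least two possible defectives, so \DD\ returns nothing. An ordinary item lies in fewer than $2D$ tests, so the first $\lfloor k/2\rfloor$ choices of \SCOMP\ are two-block decoys.
\end{proof}

\section{Conclusions and further work}

For approximate recovery in noiseless group testing, limiting the detection algorithm to polynomial time costs at most a polylogarithmic factor in the number of defectives, on every design. This is a statement about complexity. The constants are far too large for \MERGE\ to be a practical proposal. Three problems remain open.
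\begin{enumerate}
\item Can the factor $\ell^8$ in \eqref{eq:gap} be replaced by a constant?
\item Can the exponent $1/5$ for exact recovery be raised to $1-o(1)$?
\item Is there an analogue of Theorem \ref{thm:main} for noisy tests?
\end{enumerate}

\appendix

\section{Proofs: bounds for \MERGE}\label{ap:ach}

\subsection{Solo runs}

Suppose that training does not give up. By \eqref{eq:light}, the reference runs in which a given test is positive weigh at most $3\nu$. Every token descends from a creation at some test, so at all times
\begin{equation}\label{eq:small}
 w(\tau)\le3\nu\qquad\text{for every token }\tau .
\end{equation}
We first show that every column, however long, is described by few tokens.

\begin{lemma}\label{lem:solo}
Every item has at most $\log_2N$ surprises. In particular, its solo run creates at most $\ell$ tokens, and never holds more than $\ell$.
\end{lemma}

\begin{proof}
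Fix an item and put $b=2\lambda\ell$. Let $\sigma_t$ be the set of tokens held by its solo run after stage $t$, let $w_t$ be the weights at that moment, and define
\[
 \Pi_t=\prod_{\tau\in\sigma_t}b\,w_t(\tau),\qquad \Pi_0=1 .
\]
We show by induction that $1/N\le\Pi_t\le2^{-s_t}$, where $s_t$ is the number of surprises so far. This proves the lemma. The induction hypothesis gives $s_{t-1}\le\log_2N$, so both $\sigma_{t-1}$ and $\sigma_t$ have at most $\ell$ tokens. Note that $f(m)\le(\lambda\ell)^{m-1}$ for $1\le m\le\ell$.

If $\sigma_t$ is empty then $\Pi_t=1$. Otherwise \eqref{eq:sat}, applied to $\sigma_t$, gives $\Pi_t\ge\mu\ge1/N$. This is the lower bound.

For the upper bound, let $S(\tau')\subseteq\sigma_{t-1}$ be the set of ancestors of $\tau'\in\sigma_t$. These sets are disjoint and cover $\sigma_{t-1}$. If $S(\tau')$ has $m\ge1$ elements, then \eqref{eq:sat} at stage $t-1$ gives
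\begin{equation}\label{eq:step}
 b\,w_t(\tau')\le b\,w_{t-1}(S(\tau'))\le 2^{-(m-1)}\prod_{\tau\in S(\tau')}b\,w_{t-1}(\tau).
\end{equation}
If $S(\tau')$ is empty, then $b\,w_t(\tau')\le3\nu b\le1/2$ by \eqref{eq:small} and \eqref{eq:par}. Multiplying over $\tau'$ gives $\Pi_t\le\Pi_{t-1}$.

It remains to gain a factor $1/2$ when $t$ is a surprise. Let $\tau'\in\sigma_t$ be, or descend from, the token $\langle t\rangle$ in the case of a creation, and a token $(\tau,t,0)$ in the case of a disappointment. If $|S(\tau')|\ne1$ we have the factor already, so suppose $S(\tau')=\{\tau\}$. For a creation, $\tau\notin P_t$ and every run holding $\tau'$ has $y_t=1$. For a disappointment, $\tau\in P_t$ and every run holding $\tau'$ has $y_t=0$. In both cases the definition of $P_t$ gives $w_t(\tau')\le w_{t-1}(\tau)/2$, which improves \eqref{eq:step} by the required factor.
\end{proof}

\subsection{Accuracy of the training stage}

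At any moment in a program, let $\rho(S)$ be $\mu$ times the number of solo runs that hold all of $S$. Let $q(S)$ be the probability that the run of a fresh uniformly random $(k-1)$-set, with fresh coins, holds all of $S$. Let $\hat q(S)$ be the corresponding fraction of the sampled runs, so that $w=\rho+\hat q$. We call the training \emph{accurate} if it does not give up, and $|\hat q(S)-q(S)|\le1/N$ at every moment, for every $S$ held by a solo run.

\begin{lemma}
\MERGE\ takes polynomial time, and its training is accurate with probability at least $1-2^{-N}$.
\end{lemma}

\begin{proof}
Each merge instruction reduces the number of tokens of some solo run. By Lemma \ref{lem:solo} there are therefore at most $N\ell$ merge instructions, each listing at most $\ell$ tokens. To find one we inspect at most $N2^\ell\le8N^2T$ sets. There are at most $T$ read instructions, each listing at most $N\ell$ tokens. So both stages take polynomial time.

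If tokens are given serial numbers, any initial segment of such a program, together with a set of at most $\ell$ tokens, can be written in $O(NT\ell^3)$ bits. For each fixed description, Hoeffding's inequality \eqref{eq:hoeff} bounds the probability that $|\hat q-q|>1/N$ by $2e^{-2n/N^2}$. Since $\nu\ge1/N$, the same bound holds for the probability that a given test is positive in more than $2\nu n$ sampled runs. A union bound over all descriptions and all tests proves the claim when $c_0$ is large.
\end{proof}

For the rest of Appendices \ref{ap:ach} and \ref{ap:conv} we fix an accurate training outcome. The program and all the weights are then deterministic. If $S$ is held by a solo run then $\rho(S)\ge\mu\ge1/N$, and so
\begin{equation}\label{eq:acc}
 \max\{\rho(S),q(S)\}\ \le\ w(S)\ \le\ 2\rho(S)+q(S).
\end{equation}

\subsection{Filtered runs}

Call a test \emph{eventful} for a filtered run if it is a slip or a disappointment.

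\begin{lemma}\label{lem:filter}
Fix a set $\LL$ of at most $k$ items. In the run of $\LL$:
\begin{enumerate}
\item for each $i\in\LL$, the expected number of creations at tests in $X_i$ is at most $8\ell^2$, so the expected total number of creations is at most $8k\ell^2$;
\item the expected number of eventful tests is at most $24k\ell^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whether $t$ is a slip depends only on earlier coins. So on any fixed set of tests, the expected number of slips is $8\ell$ times the expected number of updates.

For $i\in\LL$, every update at a test in $X_i$ doubles $v_i$, and can happen only when $v_i<1$. There are at most $\ell$ such updates, which proves the first part.

It follows that there are at most $k\ell$ doubling updates in all. The total score starts at $1$, rises by less than $1$ at a doubling update, and falls by at least $1$ at any other update. So there are at most $2k\ell+1\le3k\ell$ updates, and on average at most $24k\ell^2\le12k\ell^3$ slips.

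For the disappointments, follow a created token through its successive descendants in this run. The weight of the current descendant starts below $1$ and never increases. Whenever it is replaced by a token $(\tau,t,0)$ it belongs to $P_t$. So its weight is at least $1/N$ beforehand, and is then at least halved. This happens at most $\ell$ times for each creation. Hence there are on average at most $8k\ell^3$ disappointments.
\end{proof}

Let $\FF$ be the set of tokens held by solo runs at the end of the program.

\begin{lemma}\label{lem:budget}
With $w(S)$ evaluated just before the instruction $\mathrm{merge}(S)$, and $w(\tau)$ evaluated at the end of the program,
\[
 \sum_{\mathrm{merge}(S)}(|S|-1)\,w(S)\le12k\ell^2,
 \qquad
 \sum_{\tau\in\FF}w(\tau)\le12k\ell^2 .
\]
\end{lemma}

\begin{proof}
The number of tokens held by a run rises only at creations, and falls by $|S|-1$ when the run merges $S$. So with $\rho$ in place of $w$, each sum is at most $\mu N\ell\le2k\ell$, by Lemma \ref{lem:solo}. With $q$ in place of $w$, each sum is at most $8k\ell^2$, by Lemma \ref{lem:filter}. Now use \eqref{eq:acc}.
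\end{proof}

\subsection{Adding one defective}

We do not try to describe how errors spread through a run. Instead we show that one more defective usually just adds its own tokens, whatever the other defectives have done.

\begin{definition}
Fix the coins. An item $i$ \emph{clashes} with a set $\LL$ if at least one of the following holds.
\begin{enumerate}
\item[(C1)] Some test in $X_i$ is eventful for the run of $\LL$.
\item[(C2)] Some surprise $t$ of $i$ has $y_t(\LL)=1$.
\item[(C3)] Just before some instruction $\mathrm{merge}(S)$, the solo run of $i$ holds a nonempty proper subset $B$ of $S$, and the run of $\LL$ holds $S\setminus B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:add}
Suppose that $i\notin\LL$ does not clash with $\LL$, and that $\xi_t=0$ at every test where the solo run of $i$ creates a token. Use the same coins for the runs of $\LL$ and $\LL\cup\{i\}$. Then at every moment these two runs have the same scores, and the tokens of $\LL\cup\{i\}$ are the disjoint union of those of $\LL$ and those of the solo run of $i$.
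\end{lemma}

\begin{proof}
We use induction along the program, and call the run of $\LL\cup\{i\}$ the joint run.

Consider $\mathrm{merge}(S)$. If $i$ holds none of $S$, the joint run merges exactly when $\LL$ does. If $i$ holds all of $S$, then $i$ and the joint run merge, while $\LL$ holds none of $S$. Otherwise $i$ does not merge, $\LL$ does not merge by disjointness, and the joint run does not merge because (C3) fails.

Now consider $\mathrm{read}(t,P_t)$. There are four cases.
\begin{itemize}
\item \emph{$t\notin X_i$, and $i$ does not expect $t$.} The solo run does nothing. The other two runs have the same outcome, expectation and guess, so they act alike.
\item \emph{$t\notin X_i$, and $i$ expects $t$.} This is a surprise, so $t$ is negative in all three runs because (C2) fails. Tokens are replaced consistently, nothing is created, and the two filtered runs make the same update, if any.
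\item \emph{$t\in X_i$, and $i$ expects $t$.} In the joint run $t$ is positive and expected, so there is no slip. Since (C1) fails, $\LL$ has no slip either, and if $\LL$ expects $t$ then $y_t(\LL)=1$. So tokens are replaced consistently, with no creation and no update.
\item \emph{$t\in X_i$, and $i$ does not expect $t$.} The solo run creates $\langle t\rangle$, so $y_t(\LL)=0$ because (C2) fails. Since (C1) fails, $\LL$ does not expect $t$ and guesses $0$, so it does nothing. The joint run creates $\langle t\rangle$, and makes no update because $\xi_t=0$.
\end{itemize}
In each case the union remains disjoint.
\end{proof}

\begin{lemma}\label{lem:clash}
Let $\K$ be a uniformly random $k$-set, and let the coins be random. The expected number of $i\in\K$ that clash with $\K\setminus\{i\}$ is at most $\eta k$, where $\eta=26\nu\ell^3+12\ell^2/\lambda$.
\end{lemma}

\begin{proof}
Let $\LL$ be a uniformly random $(k-1)$-set. Since $\binom N{k-1}/\binom Nk=\mu$, the expectation equals
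\[
 \mu\sum_{i=1}^N\pr(i\notin\LL\text{ and $i$ clashes with }\LL).
\]
We drop the condition $i\notin\LL$, and treat the three kinds of clash separately.

By \eqref{eq:light} and Lemma \ref{lem:filter}, (C1) contributes at most $\sum_t\mu n_t\,\pr(t\text{ is eventful})\le24\nu k\ell^3$. By Lemma \ref{lem:solo}, (C2) contributes at most $\mu N\ell\nu\le2\nu k\ell$.

For (C3), take an instruction $\mathrm{merge}(S)$ with $|S|=m$. Every subset of $S$ is held by a solo run, so \eqref{eq:acc} applies to it. By minimality, every nonempty proper subset $B$ satisfies $w(B)\le f(|B|)\prod_{\tau\in B}w(\tau)$. So this instruction contributes at most
\begin{align*}
 \sum_{\emptyset\ne B\subsetneq S}\rho(B)\,q(S\setminus B)
 &\le\sum_{a=1}^{m-1}\binom ma f(a)f(m-a)\prod_{\tau\in S}w(\tau)\\
 &=\frac{m-1}{\lambda}\,f(m)\prod_{\tau\in S}w(\tau)
 \ \le\ \frac{m-1}{\lambda}\,w(S),
\end{align*}
where the last step is \eqref{eq:rule}. By Lemma \ref{lem:budget}, the total over all instructions is at most $12k\ell^2/\lambda$.
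\end{proof}

\subsection{The detection stage}

\begin{proof}[Proof of \eqref{eq:ach}]
Condition on the defective $k$-set $\K$. Call $i\in\K$ \emph{bad} if it clashes with $\K\setminus\{i\}$ with probability more than $1/8$ over the coins, and \emph{good} otherwise. By Lemma \ref{lem:clash}, the expected number of bad defectives is at most $8\eta k$. A solo run has at most $\ell$ creations, and the probability that one of their coins equals $1$ is at most $1/8$. So for a good $i$, the hypotheses of Lemma \ref{lem:add} hold for $\LL=\K\setminus\{i\}$ with probability at least $3/4$.

For $j\in\EE$, let $\pi_j$ be the probability that the run of $\K$ holds $\tau_j$ at the end. If $j$ is a good defective, Lemma \ref{lem:add} gives $\pi_j\ge3/4$.

Now let $j\in\EE\setminus\K$, and let $t_j$ be the first test in $X_j$. The solo run of $j$ creates $\langle t_j\rangle$ and ends with a single token. So any run that holds $\tau_j$ must have created $\langle t_j\rangle$. In particular, $\pi_j=0$ if $t_j$ is negative.

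Suppose instead that $t_j\in X_i$ for a good defective $i$, and that the hypotheses of Lemma \ref{lem:add} hold. Then $t_j$ is not eventful for $\K\setminus\{i\}$, so the run of that set does not hold $\tau_j$. Nor does the solo run of $i$ end with $\tau_j$, because $j$ is easy. By Lemma \ref{lem:add}, the run of $\K$ does not end with $\tau_j$. Hence $\pi_j\le1/4$.

Therefore each $j\in\EE\setminus\K$ with $\pi_j>1/4$ has $t_j\in X_i$ for some bad $i$. Distinct final tokens of one run descend from distinct creations, so Lemma \ref{lem:filter} gives
\[
 \sum_{j\in\EE:\ t_j\in X_i}\pi_j\le8\ell^2 .
\]
Thus each bad defective accounts for at most $32\ell^2$ such items $j$.

Apart from these items and the bad defectives themselves, \eqref{eq:hoeff} shows that the majority vote misclassifies each easy item with probability at most $e^{-2\ell}$. Averaging over $\K$, and using \eqref{eq:par} and the value of $\lambda$, we get
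\[
 \E\,\bigl|\Khat\mathbin\triangle(\K\cap\EE)\bigr|
 \le33\ell^2\cdot8\eta k+Ne^{-2\ell}
 \le\Bigl(6864\,\nu\ell^5+\frac{3168\,\ell^4}{\lambda}\Bigr)k+\frac1N
 \le\varepsilon k .
\]
Since $\E|\K\setminus\EE|=uk$, this proves \eqref{eq:ach}.
\end{proof}

\section{Proofs: bounds for every algorithm}\label{ap:conv}

\subsection{Reductions}

In this appendix $\K$ is a uniformly random $K$-set. It is enough to consider deterministic algorithms.

A crowded test is negative with probability at most $(1-n_t/N)^K\le e^{-2\ell}$. So all crowded tests are positive, except with probability at most $1/(16N^2)$. We may therefore make an algorithm ignore them, by always reporting them to it as positive. This adds less than $1$ to its expected number of mistakes, and lowers its success probability by at most $1/(16N^2)$. We may also replace any output of more than $2K$ items by the empty set, which harms neither measure. We call the resulting algorithm \emph{reduced}.

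Two items are \emph{twins} if they have the same column once the crowded tests are deleted. Twins have identical solo runs. We divide the items that are not easy into three sets:
\begin{itemize}
\item $\MM$, the items whose solo run ends with at least two tokens;
\item $\WW$, the items outside $\MM$ that have a twin;
\item $\HH$, the rest.
\end{itemize}
From now on, all weights are evaluated at the end of the program.

\begin{lemma}\label{lem:H}
We have $|\HH|\le\varepsilon N/4$.
\end{lemma}

\begin{proof}
At most one item of $\HH$ has an empty column. Any other $j\in\HH$ ends with a single token $\tau$, whose support is $X_j$. Different such items have different tokens, since they have no twins.

As $j$ is not easy, another solo run holds $\tau$ at the end. Its item is not a twin of $j$, so it also holds a second token $\tau'$. By \eqref{eq:sat} and \eqref{eq:small},
\[
 \mu\le2\lambda\,w(\tau)\,w(\tau')\le6\lambda\nu\,w(\tau).
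\]
Summing over $j$ and using Lemma \ref{lem:budget} gives $(|\HH|-1)\mu\le72\lambda\nu k\ell^2$. Since $\mu\ge k/N$, the result follows from \eqref{eq:par}.
\end{proof}

\subsection{Items that stay in several pieces}

The next lemma is the key to the converse. It turns the fact that no more merges were available into a bound on every algorithm.

\begin{lemma}\label{lem:count}
Let $g=\lceil\varepsilon K/4\rceil$. Every reduced algorithm satisfies
\[
 \pr\bigl(|\Khat\cap\K\cap\MM|\ge g\bigr)\le2^{-g}.
\]
\end{lemma}

\begin{proof}
Put $C=K/k$ and $x=g/(12k\ell^2)$. Then $x\ge\varepsilon C/(48\ell^2)\ge\lambda\ell$ by \eqref{eq:gap}. By \eqref{eq:small} and Lemma \ref{lem:budget},
\begin{equation}\label{eq:x}
 x\,w(\tau)\le3\nu x=\frac{g}{K\ell}\le\frac12,
 \qquad\sum_{\tau\in\FF}x\,w(\tau)\le g .
\end{equation}
Let $i\in\MM$ end with the set $\sigma_i$ of $r$ tokens, so that $2\le r\le\ell$. Since $x\ge\lambda\ell$, the quantity $f(r)x^{-r}$ is nonincreasing over this range. Hence \eqref{eq:sat} gives
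\begin{equation}\label{eq:item}
 \mu\le\frac{2\lambda}{x^2}\prod_{\tau\in\sigma_i}x\,w(\tau).
\end{equation}

Fix a set $\LL$ of $K-g$ items. Let $a(\LL)$ be the number of $g$-sets $\GG\subseteq\MM\setminus\LL$ that are contained in the algorithm's output on $\y(\LL\cup\GG)$. To each such $\GG$ associate the multiset $M$ formed by all the tokens of the sets $\sigma_i$ with $i\in\GG$.

The supports of these tokens have union $\bigcup_{i\in\GG}X_i$. So $\LL$ and $M$ determine the outcomes, and hence the output, which has at most $2K$ items. Each multiset is therefore associated with at most $\binom{2K}g$ of the sets $\GG$. Multiplying \eqref{eq:item} over $i\in\GG$ and summing over $\GG$, we find
\[
 a(\LL)\,\mu^g\le\binom{2K}g\Bigl(\frac{2\lambda}{x^2}\Bigr)^g\sum_M\prod_{\tau\in M}x\,w(\tau).
\]
The sum over all finite multisets $M$ of elements of $\FF$ equals $\prod_{\tau\in\FF}(1-xw(\tau))^{-1}$. This is at most $e^{2g}$, by \eqref{eq:x} and the inequality $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$.

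Every defective set in the event of the lemma has the form $\LL\cup\GG$ for some such pair. Also $\binom N{K-g}/\binom NK\le(2K/N)^g\le(2C\mu)^g$, and $\binom{2K}g\le(2eK/g)^g\le(8e/\varepsilon)^g$. So the probability of the event is at most
\[
 \binom NK^{-1}\sum_\LL a(\LL)
 \le\Bigl(2C\cdot\frac{8e}{\varepsilon}\cdot\frac{2\lambda}{x^2}\cdot e^2\Bigr)^g
 \le\Bigl(\frac{32e^3\cdot48^2\cdot2^{14}\,\ell^8}{\varepsilon^4C}\Bigr)^g .
\]
Since $32e^3\cdot48^2<2^{21}$, this is at most $2^{-g}$ by \eqref{eq:gap}.
\end{proof}

\subsection{Distortion}

\begin{proof}[Proof of \eqref{eq:conv}]
Take a reduced algorithm. By \eqref{eq:par} we have $K2^{-g}\le1$, so Lemma \ref{lem:count} gives $\E|\Khat\cap\K\cap\MM|\le g$. The expected number of mistakes within $\MM$ is therefore at least $K|\MM|/N-g$.

The set $\WW$ is a union of classes of twins. Take a class of size $s\ge2$. Condition on the defectives outside it and on the number $m$ of defectives inside it. This fixes the outcomes, and each member is defective with probability $m/s$. So the conditional expected number of mistakes in the class is at least
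\[
 \min\{m,s-m\}\ge\frac{m(s-m)}{s-1}.
\]
The right-hand side has mean $sK(N-K)/(N(N-1))$, which is at least $s(K/N)(1-K/N)$. Summing over the classes, the expected number of mistakes within $\WW$ is at least $K|\WW|/N-K^2/N$.

By Lemma \ref{lem:H}, $|\MM|+|\WW|\ge(u-\varepsilon/4)N$. Allowing for the cost of the reduction, we obtain
\[
 K\,d^*(K)\ge\Bigl(u-\frac\varepsilon4\Bigr)K-g-\frac{K^2}N-1\ge\Bigl(u-\varepsilon-\frac KN\Bigr)K .
\]
This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Exact recovery}\label{ap:exact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
With $\varepsilon=\delta/(4k)$, the hypotheses give \eqref{eq:gap}. Some reduced algorithm has success probability more than $0.6$ with $K$ defectives. We show that, for accurate training, this forces $|\MM|<\varepsilon N$ and $|\WW|<\varepsilon N$.

Suppose $|\MM|\ge\varepsilon N$. Then $|\K\cap\MM|$ is hypergeometric with mean at least $\varepsilon K\ge2g$. By Chebyshev's inequality it is less than $g$ with probability at most $4/(\varepsilon K)$. By Lemma \ref{lem:count}, the success probability is at most $4/(\varepsilon K)+2^{-g}<0.6$, a contradiction.

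Suppose $|\WW|\ge\varepsilon N$. Choose at least $\varepsilon N/3$ disjoint pairs of twins, and call a pair \emph{split} if exactly one of its members is defective. If items were defective independently with probability $p=K/N\le1/2$, each pair would be split independently with probability at least $p$. By \eqref{eq:mode}, a uniformly random $K$-set therefore splits no pair with probability at most $(N+1)e^{-\varepsilon K/3}<0.1$. Swapping the members of a split pair gives another $K$-set with a split pair and the same outcomes. So at most half of the sets with a split pair are recovered, and the success probability is less than $0.6$. This is again a contradiction.

With Lemma \ref{lem:H} we conclude that $u\le9\varepsilon/4$. By \eqref{eq:ach}, \MERGE\ then makes on average at most $13\varepsilon k/4$ mistakes. By Markov's inequality its error probability, including the chance of inaccurate training, is at most $13\delta/16+2^{-N}\le\delta$.
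\end{proof}

\section{Proofs: background probability facts}

Hoeffding's inequality \cite{Hoe} states that if $\bar Z$ is the average of $n$ independent $\{0,1\}$-valued random variables of mean $q$, then for $a>0$,
\begin{equation}\label{eq:hoeff}
 \pr(\bar Z\ge q+a)\le e^{-2na^2},\qquad \pr(\bar Z\le q-a)\le e^{-2na^2}.
\end{equation}
The variance of a hypergeometric random variable is at most its mean.

Finally, let $\K'$ contain each item independently with probability $K/N$. The most likely value of $|\K'|$ is $K$, so this value has probability at least $1/(N+1)$. Given $|\K'|=K$, the set $\K'$ is uniform. So for a uniformly random $K$-set $\K$ and any family $\mathcal A$ of sets,
\begin{equation}\label{eq:mode}
 \pr(\K\in\mathcal A)\le(N+1)\,\pr(\K'\in\mathcal A).
\end{equation}

\end{document}
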